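\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Betti numbers of loss surfaces on random training sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Betti numbers of the sublevel sets of the training loss have been proposed as a measure of the complexity of a loss surface. For a fixed sigmoidal network and $m$ samples, their sum is at most $2^{O(m^2)}$. We ask how they behave when the samples are independent draws from a noisy distribution. One might expect them to settle at the values given by the population risk. We prove that they diverge. For a tanh network of any depth with $\tilde n$ parameters, a tanh output and the squared loss, each of $b_0,\dots,b_{\tilde n-1}$ has expectation at least of order $m^{\tilde n-2}$ at almost every level in an explicit interval. We give analogous bounds for linear outputs and for cross-entropy. For a single neuron with at least four inputs the exponent is exact, and every compact connected smooth domain occurs as a component at this same rate. An $\ell_2$ penalty removes this topology, and for a single neuron the critical penalty is $m^{-3}$ up to logarithmic factors.
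\end{abstract}

\section{Introduction}

Much of the theory of neural network training concerns the shape of the loss surface. Part of it deals with the population risk, on the understanding that a large training set reproduces its geometry. Another part bounds the complexity of the empirical loss $\cL$ over all training sets. In this second line, Bucarelli, D'Inverno, Bianchini, Scarselli and Silvestri \cite{BDBSS} measure complexity by the sum $B(S_c)$ of the Betti numbers of
\[
S_c=\{\theta\in\R^{\tilde n}:\cL(\theta)\le c\}.
\]
For a fixed sigmoidal network and $m$ samples they obtain $B(S_c)\le 2^{O(m^2)}$. Their bound is unchanged by $\ell_2$ regularization and by skip connections. As they note, an upper bound alone cannot tell whether the topology is unchanged.

The two points of view suggest different roles for $m$. In the worst-case bound, each new sample may create new holes. In the statistical picture, each new sample brings $\cL$ closer to a fixed function. This leads us to two questions:
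\begin{enumerate}
\item \textit{If the training set is sampled from a fixed distribution, do the Betti numbers of $S_c$ stabilize as it grows? If not, how fast do they increase?}
\item \textit{How much regularization is needed to change the answer?}
\end{enumerate}

\subsubsection*{Our contribution}

We show that sampling noise alone creates polynomially many holes.
\begin{itemize}
\item For networks of any depth, with the Mean Squared Error (MSE) or the Binary Cross-Entropy (BCE), we prove $\E B(S_c)\ge\gamma m^{p-1}$ at all but countably many levels of an explicit interval. Here $p=\tilde n-1$ for MSE with a tanh output, and $p=\tilde n-2h-1$ in the other cases, where $h$ is the width. With probability close to one, the loss has at least $\gamma m^p$ separate basins.
\item For a single neuron with at least four inputs we prove a matching upper bound on the whole parameter space. Thus every expected Betti number has the exact order $m^{\tilde n-2}$. This holds even when the population sublevel sets are contractible.
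\item The lower bounds survive an $\ell_2$ penalty of order $m^{-3}$. For a single neuron, a vanishing penalty much larger than $(\log m/m)^3$ restores the topology of the population risk.
\item With a tanh output, the lower bounds also hold in the presence of skip connections.
\end{itemize}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:prelim} fixes the setting. The results are stated in Section \ref{sec:main}, and Section \ref{sec:concl} describes what remains open. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Betti numbers were used in \cite{BS} to compare the decision regions of deep and shallow networks, and recent Pfaffian estimates in input space appear in \cite{Gh,LL}. The transfer of this measure to parameter space is due to \cite{BDBSS}, where only upper bounds are proved.

The closest lower bound is that of Auer, Herbster and Warmuth \cite{AHW}. They design $m$ examples in dimension $n_0$ for which a logistic neuron with the squared loss has $\lfloor m/n_0\rfloor^{n_0}$ local minima. For random data, Mei, Bai and Montanari \cite{MBM} show that the empirical loss inherits the critical points of a strongly Morse population risk inside a fixed ball. In particular, a well-specified sigmoidal neuron has a unique local minimum there. We show that, with Gaussian label noise and without the ball, a typical sample already attains the order $m^{n_0}$ of \cite{AHW}.

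Wang, D\'iaz and Jiang \cite{WDJ} recently exhibited a nonsmooth problem whose expected number of spurious minima grows at least polynomially with the sample size. Their minima come from nonsmoothness and accumulate at population saddles, whereas our losses are analytic. Maillard, Ben Arous and Biroli \cite{MBB} count critical points of generalized linear models on a sphere when the dimension is proportional to $m$. We know of no earlier lower bound, growing with $m$, for the Betti numbers of a sublevel set of a smooth network loss on independent data.

Several ideas in our proofs come from elsewhere. Forcing a prescribed shape to appear in a small window is the barrier method of Nazarov and Sodin \cite{NS}, as developed by Gayet and Welschinger \cite{GW1}. Bounding expected Betti numbers by Morse theory and the Kac--Rice formula follows \cite{GW2}. The ability of saturated units to fit noise was exploited by Fukumizu \cite{Fu}. We obtain polynomials from ridge functions by the usual device of approximation theory \cite{Pi}. Finally, Lemma \ref{lem:rank} is related to identifiability theorems \cite{Fe,VB}, but uses only a piece of the decision boundary.

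\section{Preliminaries}\label{sec:prelim}

\paragraph{Feedforward neural networks ---}
Let $\sigma=\tanh$. A network with $L$ layers computes
\[
z^0=x\in\R^{n_0},\qquad a^l=W^lz^{l-1}+b^l,\qquad z^l=\sigma(a^l),
\]
with $a^L$ scalar. Throughout, $n_0\ge2$, and all hidden layers, if there are any, have width $h\ge3$. The vector $\theta\in\R^{\tilde n}$ collects the weights and biases. Without regularization, logistic units give the same sublevel sets up to affine changes of parameters, labels and levels.

\paragraph{Loss functions ---}
We consider three models. Each comes with two integers, $p$ and $q$.
\begin{center}
\begin{tabular}{lllll}
model & loss of one sample & depth & $p$ & $q$\\\hline
(Tanh) & $(\sigma(a^L)-y)^2$ & $L\ge1$ & $\tilde n-1$ & $1$\\
(Lin) & $(a^L-y)^2$ & $L\ge2$ & $\tilde n-2h-1$ & $h$\\
(BCE) & $\log(1+e^{a^L})-ya^L$ & $L\ge2$ & $\tilde n-2h-1$ & $h$
\end{tabular}
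\end{center}
The empirical loss $\cL$ is the average over $m$ samples, and $\cR=\E\cL$ is the population risk.

\paragraph{Training data ---}
The samples $(x_i,y_i)$ are independent copies of $(x,y)$. The input lies in $\Omega=(-1,1)^{n_0}$ and has a density that is continuous and positive on $\overline\Omega$. The function $\eta(x)=\E[y\mid x]$ is continuous and nonconstant on $\overline\Omega$. For the two MSE models, $y-\eta(x)$ is a centered Gaussian of positive variance, independent of $x$. For (BCE), $y\in\{0,1\}$ and $0<\eta<1$ on $\overline\Omega$.

\paragraph{Levels ---}
For (Tanh), let $I$ be the interior of the interval of risks of the predictors $\sgn(w\cdot x+b)$. For (Lin) and (BCE), let $\cR_k^*$ be the infimum of the risk when $a^L$ is replaced by a function $\mu_0+\sum_{j=1}^k\mu_j\sgn(w_j\cdot x+b_j)$, and put $I=(\cR_h^*,\cR_{h-1}^*)$. Lemma \ref{lem:level} shows that $I$ is never empty.

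\paragraph{Betti numbers ---}
We write $b_k(S)$ for the rank of the $k$-th singular homology group of $S$, and $B(S)=\sum_kb_k(S)$. A \emph{basin} is a compact connected component of some sublevel set. Every basin contains a local minimum.

Besides standard probabilistic inequalities, we use the following two results.

\begin{theorem}[Ax \cite{Ax}]\label{th:ax}
Let $f_1,\dots,f_N$ be analytic functions on a connected analytic manifold, linearly independent over $\Q$ modulo constants. Then the transcendence degree of $\R(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ over $\R$ is at least $N$ plus the generic rank of $(df_1,\dots,df_N)$.
\end{theorem}

\begin{theorem}[Morse theory with corners, {\cite[Ch.~3]{JJT}}]\label{th:morse}
Let $X$ be defined by finitely many smooth non-strict inequalities, and let $\varphi$ be smooth and proper on $X$. Suppose that on $X\cap\varphi^{-1}[a,b]$ the active constraints have independent gradients. Suppose also that each Karush--Kuhn--Tucker (KKT) point of $\varphi$ there has its value in $(a,b)$, nonzero multipliers, and a nonsingular Hessian on its stratum. Then, up to homotopy, $X\cap\{\varphi\le b\}$ is obtained from $X\cap\{\varphi\le a\}$ by attaching one cell for each such point.
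\end{theorem}

\section{Main Results}\label{sec:main}

The architecture and the distribution are fixed, and $m\to\infty$. Constants may depend on everything except $m$.

\begin{theorem}[All depths]\label{th:lower}
Let $0\le k<p+q$ for (Tanh) and (Lin), and let $k=0$ for (BCE).
\begin{enumerate}
\item[(a)] For all but countably many $c\in I$ there is $\gamma>0$ such that, for all large $m$,
\[
\E\, b_k(S_c)\ge\gamma\, m^{p-1}.
\]
\item[(b)] For every nonempty open interval $I'\subset I$ and every $\eps>0$ there is $\gamma>0$ with the following property. For all large $m$, with probability at least $1-\eps$, the loss has at least $\gamma m^p$ pairwise disjoint basins, and
\[
\int_{I'}b_k(S_c)\,dc\ge\gamma\, m^{p-1}.
\]
\end{enumerate}
\end{theorem}

Part (b) shows that the growth is not caused by rare training sets. For (Lin) and (BCE) the exponent is
\[
p-1=(L-2)h(h+1)+hn_0-1.
\]
It is linear in the width for one hidden layer and quadratic for deeper networks.

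The idea is to multiply the incoming weights of $q$ neurons by a factor of order $m$. These are the output neuron for (Tanh), and the neurons of the last hidden layer otherwise. Each of them then switches across a slab of thickness about $1/m$, which contains $O(1)$ samples, so no averaging takes place within it. The positions of the slabs have $p$ degrees of freedom. This gives about $m^p$ distinguishable positions, of which about $m^{p-1}$ lie at a given level of the loss.

For a single neuron, nothing else contributes at a higher order.

\begin{theorem}[Exact order for one neuron]\label{th:neuron}
Consider (Tanh) with $L=1$, so that $p=n_0$.
\begin{enumerate}
\item[(a)] If $n_0\ge4$, then $\E B(S_c)=O(m^{n_0-1})$ for almost every $c>0$. Hence, for almost every $c\in I$,
\[
\E\, b_k(S_c)=\Theta(m^{n_0-1}),\qquad 0\le k\le n_0.
\]
\item[(b)] For all but countably many $c\in I$ the following holds. For every compact connected domain $D\subset\R^{n_0+1}$ with smooth boundary, the expected number of components of $S_c$ diffeomorphic to $D$ is at least $\gamma_Dm^{n_0-1}$ for large $m$, with $\gamma_D>0$.
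\end{enumerate}
\end{theorem}

Suppose, for example, that $\eta$ is itself a tanh neuron with parameter $\theta^*$. Then $\cR$ increases along every ray from $\theta^*$, so its nonempty sublevel sets are star-shaped. The empirical sublevel sets nevertheless contain, in expectation, a growing number of components of every possible shape.

\subsection{Regularization terms and residual connections}

\paragraph{The role of regularization}
Let $S_c^\lambda=\{\theta:\cL(\theta)+\lambda|\theta|^2\le c\}$. For fixed $\lambda>0$ these sets lie in a fixed ball, where $\cL\to\cR$ in $C^1$ almost surely. At regular levels they are therefore eventually diffeomorphic to their population counterparts, in the spirit of \cite{MBM}. A far smaller penalty can already suffice.

\begin{theorem}[The critical penalty]\label{th:decay}
Let $\lambda=\lambda_m\ge0$.
\begin{enumerate}
\item[(a)] If $\lambda=O(m^{-3})$, then Theorems \ref{th:lower} and \ref{th:neuron}(b) hold for the regularized loss.
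\item[(b)] Consider (Tanh) with $L=1$. Suppose that $\lambda\to0$ and $\lambda\,(m/\log m)^3\to\infty$. Then, for almost every $c$, the set $S_c^\lambda$ is homotopy equivalent to $\{\cR\le c\}$ with probability tending to one.
\end{enumerate}
\end{theorem}

In the example above, raising $\lambda$ from $m^{-3}$ to $m^{-3}\log^4m$ turns a set with at least $\gamma m^{n_0-1}$ expected components into one that is contractible with high probability. The effect of regularization on the topology is thus real, although the Pfaffian bounds do not detect it.

\paragraph{Residual connections}
\begin{remark}\label{rem:res}
For (Tanh), Theorem \ref{th:lower} holds with the same exponents when the hidden layers with $l\ge2$ compute $z^l=\sigma(a^l)+z^{l-1}$. This is proved in Appendix \ref{app:res}.
\end{remark}

\section{Conclusions}\label{sec:concl}

On noisy data, the Betti numbers of the unregularized loss surface do not approach those of the population risk. Their expectations grow at least like a power of the sample size whose exponent is close to the number of parameters.

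The components we construct lie at weights of order $m$ and have depth of order $1/m$. We make no claim that gradient descent visits them. They show that $B(S_c)$ can be dominated by sampling noise, so that a constraint or penalty on the weights is needed if it is to describe the population problem.

The matching upper bound and the sharp threshold are proved only for a single neuron. With hidden layers, several layers can saturate at different scales, and we do not know whether this raises the exponent. The critical penalty for deeper networks is also open.

\appendix
\section{Appendix}

The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

\subsection{Moving a decision boundary}

The first lemma shows that the slabs have $p$ degrees of freedom.

\begin{lemma}\label{lem:rank}
Let $g=w\cdot z^d+\beta$, where $z^d$ is the output of $d\ge0$ hidden layers. For almost every choice of the parameters other than $\beta$, and then for all but countably many $\beta$, the following holds. If the derivative $\dot g$ in some direction of parameter space vanishes on a nonempty open piece of the hypersurface $\{g=0,\ \nabla_xg\ne0\}$, then this direction fixes the hidden layers and rescales $(w,\beta)$.
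\end{lemma}

\begin{proof}
The case $d=0$ is clear, so let $d\ge1$. We assume that all weights are nonzero, that each $W^l$ has full rank, and that its rows are independent over $\Q$. Write $a$ and $z$ for the vectors of all hidden preactivations and outputs.

\emph{Step 1: algebraic independence.}
Let $M\subset\R^{n_0}$ be a connected analytic submanifold on which the entries of $a$ are $\Q$-independent modulo constants. The fields $\R(x,a,e^{2a})$ and $\R(x,z)$ coincide. Apply Theorem \ref{th:ax} to $2a$, and then adjoin coordinates $x_i$ whose differentials are independent modulo $da$. Each such coordinate raises the transcendence degree by one, so
\begin{equation}\label{eq:trdeg}
\operatorname{trdeg}\R(x,z)|_M\ge dh+\dim M.
\end{equation}
Take $M=\R^{n_0}$. If $x,z^1,\dots,z^{l-1}$ are algebraically independent, the condition on the rows makes the entries of $a^1,\dots,a^l$ independent over $\Q$ modulo constants. By \eqref{eq:trdeg} for the first $l$ layers and induction, all entries of $(x,z)$ are algebraically independent on $\R^{n_0}$.

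\emph{Step 2: restriction to the boundary.}
Let $0\ne k\in\Q^{dh}$. We claim that $d(k\cdot a)\wedge dg\not\equiv0$. We have
\[
dg=\sum_jw_j\big(1-(z_j^d)^2\big)\,da_j^d,
\]
and the coefficients of all the forms $da_j^l$ are polynomials in $z^1,\dots,z^{d-1}$. If the claim failed, Step 1 would give $d(k\cdot a)\wedge da^d_j\equiv0$ for every $j$. The Jacobian of $a^d$ has rank $\min(n_0,h)\ge2$, so $k\cdot a$ would be constant. This contradicts Step 1.

The form $d(k\cdot a)\wedge dg$ is analytic and does not depend on $\beta$. In a coordinate box having $g$ as one coordinate, it can vanish on an open piece of only countably many slices $\{g=\mathrm{const}\}$. Countably many boxes cover $\{\nabla_x g\neq0\}$, and there are countably many $k$. Hence, for all but countably many $\beta$, inequality \eqref{eq:trdeg} applies to every connected open piece $M$ of the hypersurface. A polynomial in $(x,z)$ that vanishes on $M$ then vanishes on the whole hyperplane
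\[
\mathcal H=\{w\cdot z^d+\beta=0\}\subset\R^{n_0+dh}.
\]

\emph{Step 3: conclusion.}
We use the following fact.
\begin{itemize}
\item[$(*)$] If $\sum_jc_j\zeta_j^2$ agrees with an affine function on a hyperplane $\{w\cdot\zeta=\mathrm{const}\}\subset\R^h$, then all $c_j$ vanish.
\end{itemize}
Indeed, the direction $w_je_i-w_ie_j$ gives $c_i/w_i^2=-c_j/w_j^2$ for all $i\ne j$, and $h\ge3$.

By backpropagation,
\begin{equation}\label{eq:backprop}
\dot g=\dot w\cdot z^d+\dot\beta+\sum_{l,j}\big(1-(z_j^l)^2\big)\,\pi_j^l\,(\dot W^lz^{l-1}+\dot b^l)_j,
\end{equation}
where $\pi^d=w$ and $\pi_j^l=\sum_iW_{ij}^{l+1}(1-(z_i^{l+1})^2)\pi_i^{l+1}$. Thus $\pi^l_j$ is a polynomial in $z^{l+1},\dots,z^d$. It does not vanish identically on $\mathcal H$: use $(*)$ for $l=d-1$, and for smaller $l$ look at the coefficient of $(z_i^{l+1})^2$.

By Step 2, the polynomial \eqref{eq:backprop} vanishes on $\mathcal H$. Suppose that $l$ is the first layer with $(\dot W^l,\dot b^l)\ne0$. The terms coming from later layers are affine in $z^l$. Comparing the coefficients of $(z_j^l)^2$, and using $(*)$ if $l=d$, we get $\pi_j^l(\dot W^lz^{l-1}+\dot b^l)_j=0$ on $\mathcal H$ for every $j$. This is a contradiction. So the hidden layers are fixed, and $\dot w\cdot z^d+\dot\beta$ vanishes on $\mathcal H$.
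\end{proof}

\subsection{Choosing the level}

Call \emph{steep} the output neuron for (Tanh), and the neurons of the last hidden layer otherwise. There are $q$ of them. Write the incoming weights and bias of the $j$-th as $R_j(w_j,\beta_j)$, where $R_j>0$ and the first entry of $w_j$ is frozen at a nonzero value. Let $u\in\R^p$ collect the other entries of the $(w_j,\beta_j)$ and all parameters of earlier layers. Let $\mu=(\mu_0,\dots,\mu_h)$ be the bias and weights of the output layer. For (Tanh) there is no $\mu$, and conditions involving it are to be ignored. Then $(u,R,\mu)$ is a chart on an open set of parameters.

The $j$-th steep neuron has preactivation $R_jg_j(u,x)$, with $\partial g_j/\partial\beta_j=1$. Let $\ell(\mu,s,y)$ be the loss when the steep neurons output $s\in[-1,1]^q$. Put
\begin{align*}
\Sigma_j(u)&=\{x\in\Omega: g_j(u,x)=0,\ g_i(u,x)\ne0\text{ for }i\ne j\},\\
\cR_\infty(u)&=\inf_\mu\E\,\ell(\mu,\sgn g(u,x),y).
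\end{align*}
We call $u$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] Each $\Sigma_j(u)$ is nonempty, and $\nabla_xg_j(u,\cdot)\ne0$ on $\overline\Omega$.
\item[(R2)] The vectors $\nabla_ug_j(u,x)$, for $j\le q$ and $x\in\Sigma_j(u)$, span $\R^p$.
\item[(R3)] The minimizer $\mu(u)$ has $\mu_j(u)\ne0$ for all $j\ge1$.
\end{itemize}
Under (R1), the functions $1,\sgn g_1,\dots,\sgn g_q$ are linearly independent in $L^2$. The risk is then strictly convex and coercive in $\mu$. So $\mu(u)$ exists, is unique, and depends continuously on the functions $g_j$.

\begin{lemma}\label{lem:level}
The interval $I$ is nonempty. For all but countably many $c\in I$, some chart contains a regular point $u^*$ such that $\cR_\infty-c$ takes both signs on every segment centered at $u^*$ and parallel to the $\beta_q$-axis.
\end{lemma}

\begin{proof}
The signs of affine functions span a dense subspace of $L^2$. For (Tanh), the risk of such a sign $s$ is a constant minus $2\E[\eta s]$. Since $\eta\not\equiv0$, some $s$ and $-s$ have different risks, and $I\ne\emptyset$.

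For the other models, suppose that $\cR_h^*=\cR_{h-1}^*$. Take a minimizing sequence with $h-1$ terms, and let $\eta_i$ be the corresponding predicted means. These are bounded in $L^2$. Adding a further term gains only $o(1)$, and the loss has a bounded second derivative in $a^L$. Hence $\E[(\eta_i-\eta)s]\to0$ for every sign $s$, and $\eta_i\to\eta$ weakly. Along a subsequence the normalized affine functions converge. So $\eta$ is constant on each cell of a finite hyperplane arrangement, which is impossible for a continuous nonconstant function.

Now fix $[c',c'']\subset I$. We first find \emph{affine} functions $g_j$ and a compact interval of values of $\beta_q$ along which (R1) and (R3) hold and the risk takes values below $c'$ and above $c''$.
\begin{itemize}
\item For (Tanh), we may assume that $[c',c'']$ avoids the risk of the constant predictor $1$, as this discards one level. Choose a hyperplane whose risk lies on the other side of $[c',c'']$, and translate it until its sign is $1$ on $\Omega$. The risk changes only while the hyperplane meets $\Omega$, so a compact part of this motion suffices.
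\item For (Lin) and (BCE), choose $h$ pairwise nonparallel hyperplanes with risk below $c'$. They all meet $\Omega$, since $c'<\cR_{h-1}^*$. Translate the last one. As it leaves $\Omega$, the lower limit of the risk is at least $\cR_{h-1}^*$. Stop when the risk first reaches a fixed value in $(c'',\cR_{h-1}^*)$. Until then no coefficient $\mu_j$, $j\ge1$, can vanish.
\end{itemize}

The network approximates these affine functions in $C^1(\overline\Omega)$. If there are layers before the steep neurons, take $W^1$ to be $\eps$ times a matrix whose row space contains the $q$ normals. Take the other earlier matrices to be the identity, the earlier biases to be zero, and the $w_j$ of order $1/\eps$. Let $\eps$ be small. Then perturb the parameters so that they are generic in the sense of Lemma \ref{lem:rank}, with $\beta_1,\dots,\beta_{q-1}$ not exceptional and the first entries of the $w_j$ nonzero. By compactness, the properties obtained above persist along the interval.

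For all but countably many $\beta_q$, Lemma \ref{lem:rank} gives (R2). Indeed, a direction orthogonal to all the vectors in (R2) only rescales the rows $(w_j,\beta_j)$, and their first entries are frozen. Finally, a function of one variable has only countably many local extreme values. Any $c\in(c',c'')$ that is neither such a value nor the value at an exceptional $\beta_q$ has the required property.
\end{proof}

\subsection{Local patterns}

Fix a regular $u^*$ and a closed cube $U_0$ centered at $u^*$ on which (R1) and (R3) hold. Uniformly for $u\in U_0$,
\begin{equation}\label{eq:slab}
\PP(|g_j(u,x)|\le\eps)\le C\eps.
\end{equation}
In particular, $\cR_\infty$ is Lipschitz on $U_0$.

Let $Q\subset\R^p\times\R^q$ be the closed ball of radius $1/3$ about $(0,\mathbf 1)$. The \emph{window} of $u$ consists of the parameters $(u+v/m,\,mr,\,\mu)$ with $(v,r)\in Q$ and $\mu$ arbitrary. Distinct points of the grid $m^{-1}\mathbb Z^p$ have disjoint windows. For a sample $(x,y)$, put
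\begin{align*}
s_u(v,r)&=\big(\sigma(mr_jg_j(u+v/m,x))\big)_{j\le q}, & \phi_u(v,r)&=\ell(\mu(u),s_u(v,r),y),\\
\omega_u&=(1+|y|)\textstyle\sum_je^{-m|g_j(u,x)|}, & X_u&=\ell(\mu(u),\sgn g(u,x),y).
\end{align*}
The argument of $\sigma$ is $r_j(mg_j(u,x)+O(1))$, with $r_j\ge2/3$, and its gradient in $(v,r)$ is $O(1+m|g_j(u,x)|)$. Both $|\sigma(t)-\sgn t|$ and $\sigma'(t)$ are at most $4e^{-2|t|}$. Together with \eqref{eq:slab}, this gives
\begin{equation}\label{eq:omega}
(1+|y|)\,\|s_u-\sgn g(u,x)\|_{C^1(Q)}+\|\phi_u-X_u\|_{C^1(Q)}\le C\omega_u,
\qquad \E\omega_u\le C/m.
\end{equation}

Choose an index $j$, a point $x\in\Sigma_j(u^*)$, a number $\tau\in\R$ and a label $y$. Let $\xi=\nabla_ug_j(u^*,x)$. The associated \emph{profile} is the function $\ell(\mu(u^*),s,y)$ on $Q$, where
\[
s_j=\sigma\big(r_j(\tau+\xi\cdot v)\big),\qquad s_i=\sgn g_i(u^*,x)\quad(i\ne j).
\]
A \emph{pattern} consists of a finite sum $G$ of profiles, a closed ball $V$ in the interior of $Q$, and a regular value $t_0$ of $G|_V$, such that $\min_VG<t_0<\min_{\partial V}G$. Its \emph{shape} is $D=V\cap\{G\le t_0\}$.

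\begin{lemma}\label{lem:pattern}
For each $k$ allowed in Theorem \ref{th:lower} there is a pattern with $b_k(D)\ge1$. If $L=1$, every compact connected smooth domain in $\R^{p+1}$ is diffeomorphic to the shape of a pattern.
\end{lemma}

\begin{proof}
\emph{The MSE models.}
Let $\mathcal E$ be the linear span of the constants and the functions $\sigma(r_j(\tau+\xi\cdot v))$. Up to an additive constant, a profile is $-2y\mu_js_j$ plus a function independent of $y$, where $\mu_j=1$ for (Tanh). The labels may be large and of either sign. So every element of $\mathcal E$ is a $C^1$ limit of positive multiples of sums of profiles, up to additive constants.

Fix $j$ and $\xi$, and put $\chi_1=r_j-1$ and $\chi_2=r_j\,\xi\cdot v$. The Taylor coefficient of $\chi_1^i\chi_2^{n-i}$ in $\sigma(\tau+\tau\chi_1+\chi_2)$ is a nonzero multiple of $\tau^i\sigma^{(n)}(\tau)$. These functions of $\tau$ are linearly independent, because $\sigma^{(n)}$ is a polynomial of degree $n+1$ in $\sigma$, and $\sigma$ is transcendental over $\R(\tau)$. Thus each monomial in $\chi_1,\chi_2$ agrees with an element of $\mathcal E$ up to terms of higher degree.

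Substitute $(v,r)=(\eps\hat v,\mathbf 1+\eps\hat r)$ and divide each such element by the appropriate power of $\eps$. As $\eps\to0$, we obtain every linear combination $P$ of the monomials $\hat r_j^{\,i}(\xi\cdot\hat v)^{n-i}$ as a $C^1$ limit on bounded sets. Regular sublevel sets inside a ball are stable under $C^1$ perturbation. It therefore suffices to realize the desired shape with such a $P$.

By (R2), $p$ of the forms $\xi\cdot\hat v$, together with the $\hat r_j$, give linear coordinates $\zeta_1,\dots,\zeta_{p+q}$. Take
\[
P=\sum_{i\le k+1}(\zeta_i^2-1)^2+\sum_{i>k+1}\zeta_i^2 .
\]
This is a proper Morse function. Its only critical point above the regular level $k+\frac12$ is the origin, which has index $k+1$. Hence $\{P\le k+\frac12\}$ has the homology of a $k$-sphere.

If $L=1$, the vectors $\xi=(x_2,\dots,x_{n_0},1)$ fill an open subset of an affine hyperplane. The powers $(\xi\cdot\hat v)^n$ then span all forms of degree $n$, so $P$ can be any polynomial. Take a $C^1$ approximation to a defining function of the given domain.

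\emph{The BCE model.}
Choose $p$ pairs $(j,x)$ with independent vectors $\xi$. Every $j$ occurs, since only $g_j$ depends on $\beta_j$. Use each pair with some $\tau$ near $0$. For each $j$, use one of its pairs again with $\tau$ near $1$. The resulting $p+q$ functions $r_j(\tau+\xi\cdot v)$ have differentials $\xi\cdot dv+\tau\,dr_j$ at $(0,\mathbf 1)$, so they are local coordinates there.

By (R3), each predicted probability is strictly monotone in the corresponding coordinate. Adjust the numbers $\tau$ so that these probabilities are rational at $(0,\mathbf 1)$. Repeat each profile with labels $0$ and $1$, so that the frequency of the label $1$ equals this probability. The sum $G$ has a strict local minimum at $(0,\mathbf 1)$. A small ball and a regular value slightly above the minimum give a pattern.
\end{proof}

\subsection{Planting a pattern}

Fix a pattern in which $G$ is a sum of $N_0$ profiles. Consider one of them, with data $(j,x,\tau,y)$. Suppose that a sample $(x',y')$ has $(u,x',y',mg_j(u,x'))$ close to $(u^*,x,y,\tau)$. Then, for large $m$, its function $\phi_u$ is $C^1$-close to the profile. By (R1) and the positivity of the density, such samples have probability at least $\gamma/m$, uniformly for $u$ near $u^*$.

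Let $A$ be a positive integer and $N=AN_0$. It follows that there is a cube $U\subset U_0$ centered at $u^*$ with the following property. For every sufficiently small $\gamma_0>0$, all large $m$ and all $u\in U$, there are disjoint sets of samples $\Pi_1(u),\dots,\Pi_N(u)$, each of probability exactly $\gamma_0/m$, such that any choice of one sample from each set satisfies
\begin{equation}\label{eq:plant}
\Big\|\sum\phi_u-AG\Big\|_{C^1(Q)}\le1.
\end{equation}
The sets can be made disjoint because the distribution has no atoms. On them, $|y|$ is bounded above and $\omega_u$ is bounded below by a positive constant, uniformly in $m$ and $u$. We call $u$ \emph{planted} if each $\Pi_i(u)$ contains exactly one training sample. The other $m-N$ samples then form the \emph{background}.

Put $\tilde s_u=(1,\sgn g(u,x))$ and $Z_u=\nabla_\mu\ell(\mu(u),\sgn g(u,x),y)$, so that $\E Z_u=0$. A set of samples is \emph{$K$-tame} at $u$ if, summing over this set,
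\begin{equation}\label{eq:tame}
\sum\omega_u\le K,\qquad \Big|\sum Z_u\Big|\le K\sqrt m,\qquad \sum\tilde s_u\tilde s_u^{\top}\succeq\frac mK\,\mathrm{Id}.
\end{equation}
For (Tanh) only the first condition is required.

\begin{lemma}\label{lem:window}
For every $K$ there is $A$ such that the following holds for large $m$. Suppose that $u\in U$ is planted, that its background is $K$-tame, and that
\begin{equation}\label{eq:pin}
\Big|At_0+\sum_{\rm background}X_u-mc\Big|\le K.
\end{equation}
Then the window of $u$ contains a compact, relatively open subset $S'$ of $S_c$ with $b_k(S')\ge b_k(D)$ for all $k$. For (Tanh), $S'$ is diffeomorphic to $D$.
\end{lemma}

\begin{proof}
Write $F(v,r,\mu)=m\cL$ on the window. Below, $C_K$ is independent of $A$, although the required size of $m$ is not. By \eqref{eq:omega}, \eqref{eq:plant} and \eqref{eq:pin},
\begin{equation}\label{eq:close}
\big\|F(\cdot,\mu(u))-mc-A(G-t_0)\big\|_{C^1(Q)}\le C_K.
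\end{equation}
Let $S'$ be the part of $S_c$ in the window with $(v,r)\in V$. For (Tanh), divide \eqref{eq:close} by a large $A$ and use the stability of regular sublevel sets.

For the other models, $F$ is convex in $\mu$. By \eqref{eq:omega} and \eqref{eq:tame}, for large $m$,
\[
|\nabla_\mu F(v,r,\mu(u))|\le2K\sqrt m,\qquad \nabla^2_\mu F\succeq (m/C_K)\,\mathrm{Id}\quad\text{for }|\mu-\mu(u)|\le1.
\]
So $F$ is coercive in $\mu$, uniformly on $Q$. It has a unique minimizer in $\mu$, which is continuous in $(v,r)$ and lies within $C_K/\sqrt m$ of $\mu(u)$. Moreover, $\bar F=\min_\mu F$ differs from $F(\cdot,\mu(u))$ by at most $C_K$. Moving $\mu$ in a straight line to the minimizer shows that the compact set $S'$ is homotopy equivalent to $V\cap\{\bar F\le mc\}$.

Given $\eps>0$, for large $A$ we have
\[
V\cap\{G\le t_0-\eps\}\subset V\cap\{\bar F\le mc\}\subset V\cap\{G\le t_0+\eps\}.
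\]
For small $\eps$ the last set avoids $\partial V$, so $S'$ is open in $S_c$. The composite inclusion is then a homotopy equivalence between copies of $D$. Hence the homology of $D$ injects into that of $S'$.
\end{proof}

\subsection{Proof of Theorems \ref{th:lower} and \ref{th:neuron}(b)}

Take $c$ and $u^*$ from Lemma \ref{lem:level} and a pattern from Lemma \ref{lem:pattern}. The sets $S'$ in different grid windows are disjoint, and are open and closed in $S_c$. Their Betti numbers therefore add.

\paragraph{A fixed level.}
Suppose that $|\cR_\infty(u)-c|\le m^{-1/2}$. The variable $X_u$ has mean $\cR_\infty(u)$. Its third absolute moment is bounded above and its variance is bounded below, uniformly on $U_0$. For (BCE), the latter uses (R3).

Let $X$ be the sum of $X_u$ over $m-N$ independent samples. Split these samples into two halves, and let $X'$ be the sum over either half. For any fixed $A$ and large $m$, the number $mc-At_0$ lies within $2\sqrt m$ of $\E X$. By the Berry--Esseen theorem, the event
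\[
\mathcal W=\{|At_0+X-mc|\le W\}
\]
has probability at least $(\gamma W-C)/\sqrt m$. Fix $W$ so that this is at least $1/\sqrt m$. The same theorem gives
\[
\sup_t\PP(|X'-t|\le W)\le C_0/\sqrt m.
\]
Neither $W$ nor $C_0$ depends on $A$.

By \eqref{eq:omega} and the inequalities of Markov and Chebyshev, we can fix $K\ge W$, again independent of $A$, so that each half fails to be $K$-tame with probability at most $1/(8C_0)$. Now take $A$ from Lemma \ref{lem:window} for the constant $2K$, and take $\gamma_0\le1/(8C_0N)$.

Call a half \emph{bad} if it is not $K$-tame or meets some $\Pi_i(u)$. This has probability at most $1/(4C_0)$. Conditionally on that half, $\mathcal W$ has probability at most $C_0/\sqrt m$. Therefore
\[
\PP(\mathcal W\text{ holds and neither half is bad})\ge\frac1{\sqrt m}-\frac{2}{4C_0}\cdot\frac{C_0}{\sqrt m}=\frac1{2\sqrt m}.
\]
Different choices of the $N$ planted indices give disjoint events. So the hypotheses of Lemma \ref{lem:window} hold at $u$ with probability at least
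\[
m(m-1)\cdots(m-N+1)\Big(\frac{\gamma_0}{m}\Big)^N\frac1{2\sqrt m}\ge\frac{\gamma}{\sqrt m}.
\]

It remains to count the grid points. By Lemma \ref{lem:level} and continuity, there is $\delta>0$ such that $\cR_\infty$ takes values below $c-\delta$ and above $c+\delta$ on at least $\gamma m^{p-1}$ grid lines in $U$ parallel to the $\beta_q$-axis. Since $\cR_\infty$ is Lipschitz, each of these lines has at least $\gamma\sqrt m$ grid points with $|\cR_\infty-c|\le m^{-1/2}$. The expected number of windows to which Lemma \ref{lem:window} applies is thus at least $\gamma m^{p-1}$. This proves Theorems \ref{th:lower}(a) and \ref{th:neuron}(b).

\paragraph{Typical training sets.}
Choose $u^*$ with $\cR_\infty(u^*)\in I'$. The entries of $X_u$, $Z_u$ and $\tilde s_u\tilde s_u^\top$ are linear combinations, with bounded coefficients, of the functions $y^i\mathbf 1\{\sgn g(u,x)=s\}$, $i\le2$. The sets involved form a class of finite VC dimension \cite{KM}. By the maximal inequality for such classes \cite[Thm.~2.14.1]{VW}, the supremum over $u\in U_0$ of each centered sum has expectation $O(\sqrt m)$.

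Hence, for large $K$, the following event has probability at least $1-\eps/2$: for all $u\in U_0$, the full sample satisfies the last two conditions of \eqref{eq:tame} with $K/2$ in place of $K$, and $|\sum X_u-m\cR_\infty(u)|\le K\sqrt m$. Increase $K$ so that $m\E\omega_u\le K/4$. Take $A$ from Lemma \ref{lem:window}, shrink $U$ so that $\cR_\infty(\overline U)\subset I'$, and take $\gamma_0\le1/(4N)$.

For grid points $u\in U$, put
\[
Y_u=\mathbf 1\{u\text{ is planted}\}\Big(1-\frac1K\sum_{\rm background}\omega_u\Big)_+,\qquad Y=\sum_uY_u.
\]
Summing over the planted indices as before gives $\E Y_u\ge\gamma$, so $\E Y\ge\gamma m^p$. Deleting a sample $(x,y)$ changes $Y_u$ by at most $C\omega_u(x,y)$. Summing the $j$-th term of $\omega_u$ first along the $\beta_j$-axis gives
\[
\sum_u\omega_u(x,y)\le C(1+|y|)\,m^{p-1}.
\]
The Efron--Stein inequality yields $\operatorname{Var}Y\le Cm^{2p-1}$. Thus $Y\ge\gamma m^p$ with probability tending to one.

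On the event above, and for large $m$, every $u$ with $Y_u>0$ has a $K$-tame background. Condition \eqref{eq:pin} holds for an interval of levels of length $2K/m$ contained in $I'$. By Lemma \ref{lem:window}, each such window contains a basin and contributes at least $2K/m$ to $\int_{I'}b_k(S_c)\,dc$. This proves Theorem \ref{th:lower}(b). \qed

\subsection{Proof of Theorem \ref{th:neuron}(a)}

The notation of this subsection is independent of the preceding ones. Put $p=n_0$, $\tilde x=(1,x)$, and
\[
t_i=\theta\cdot\tilde x_i,\qquad \alpha_i=\sigma'(t_i),\qquad \rho_i=\sigma(t_i)-y_i,\qquad F=m\cL=|\rho|^2.
\]
Divide $\R^{p+1}\setminus\{0\}$ into the cones over the open faces of the cube $[-1,1]^{p+1}$. On the cone over a face of dimension $d\le p$, use as coordinates $R=\|\theta\|_\infty$ and the $d$ entries $v\in(-R,R)^d$ of $\theta$ that differ from $\pm R$. Let $\xi_i\in\R^d$ be the corresponding entries of $\tilde x_i$. Let $N$ be the number of solutions in this cone of
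\begin{equation}\label{eq:polar}
\nabla_vF=0,\qquad F=mc.
\end{equation}

\paragraph{Step 1: Morse theory.}
Condition on the inputs, which are almost surely in general position. The $y$-gradients of the entries of $\nabla_vF$ span a $d$-dimensional subspace $E_0\subset\R^m$. The $y$-gradient of $F$ is $-2\rho$, which at a solution is nonzero and orthogonal to $E_0$. By parametric transversality, almost surely the Jacobian $\det(\nabla_v^2F)\,\partial_RF$ is nonzero at every solution. The same argument with one more equation shows that none of the remaining derivatives $\partial F/\partial\theta_j$ vanishes there.

Apply Theorem \ref{th:morse} to the function $R$ on
\[
\{(\theta,R):F(\theta)\le mc,\ -R\le\theta_j\le R\text{ for all }j\}\cong S_c\times[0,\infty).
\]
Its KKT points with $R>0$ solve \eqref{eq:polar}. The preceding paragraph gives the independence of the constraints and the required nondegeneracy. Almost surely $F(0)\ne mc$, so the part with small $R$ is empty or convex. Hence $B(S_c)\le1+\sum_{\rm faces}N$.

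\paragraph{Step 2: averaging over the noise.}
Put $M=\sum_i\alpha_i^2\xi_i\xi_i^\top$ and $e_i=M^{-1/2}\alpha_i\xi_i$. Then $\sum_ie_ie_i^\top=\mathrm{Id}$, and $\sum_i\rho_ie_i$ gives orthonormal coordinates for the projection of $\rho$ to $E_0$. Since $\sigma''=-2\sigma\sigma'$,
\[
\nabla_vF=2M^{1/2}\sum_i\rho_ie_i,\qquad
\nabla_v^2F=2M^{1/2}\sum_i\big(\alpha_i-2\rho_i\sigma(t_i)\big)e_i\xi_i^\top.
\]
When $\nabla_vF=0$, we also have $R\,\partial_RF=2\sum_i\rho_i\alpha_i(t_i-\zeta\cdot\xi_i)$ for every $\zeta\in\R^d$. Define
\[
\Lambda=\sum_i|e_i|,\qquad \Gamma=\min_\zeta\sum_i\alpha_i|t_i-\zeta\cdot\xi_i|,\qquad
\Delta=\frac{|mc-\E[F\mid\text{inputs}]|}{\sqrt m},
\]
with the convention $\Lambda^0=1$.

By Step 1, the coarea formula applies on the manifold of pairs $(\theta,y)$ solving \eqref{eq:polar}. It gives the Kac--Rice formula: $\E[N\mid\text{inputs}]$ is the integral over the cone of the density of $(\nabla_vF,F)$ at $(0,mc)$, multiplied by the conditional mean of the absolute Jacobian. The factors $\det M^{1/2}$ cancel. Bounding the remaining determinant by the $d$-th power of the norm and expanding, we find that the integrand is at most $CR^{-1}\Lambda^d\Gamma$ times
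\begin{equation}\label{eq:density}
\max_{i_0,\dots,i_d}\ f(0,mc)\ \E\Big[\prod_{j=0}^d(1+|\rho_{i_j}|)\ \Big|\ \sum_i\rho_ie_i=0,\ F=mc\Big].
\end{equation}
Here $f$ is the density of $(\sum_i\rho_ie_i,F)$, and everything is conditional on the inputs.

We claim that \eqref{eq:density} is at most $Cm^{-1/2}(1+\Delta)^{-2}$. Let $E_1$ be spanned by $E_0$ and the coordinate vectors with indices $i_0,\dots,i_d$. Let $\epsilon$ be the projection of the noise vector to $E_1$. Write $F=F_1+F_2$ according to the decomposition $E_1\oplus E_1^\perp$. The entries of the mean of $\rho$ are bounded, so
\[
|\rho_{i_j}|\le C+|\epsilon|,\qquad |F_1-\E F_1|\le C\sqrt m\,(1+|\epsilon|)^2.
\]
The variable $F_2$ is independent of $\epsilon$. It is a sum of two independent scaled noncentral $\chi^2$ variables, each with at least $m/3$ degrees of freedom. Each has density at most $C/\sqrt m$ and variance at most $Cm$. In the convolution at a point $s$, one of the two deviates from its mean by at least $|s-\E F_2|/2$. Chebyshev's inequality therefore bounds the density of $F_2$ at $s$ by
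\[
Cm^{-1/2}\big(1+|s-\E F_2|/\sqrt m\big)^{-2}.
\]
At $s=mc-F_1$ this is at most $Cm^{-1/2}(1+\Delta)^{-2}(1+|\epsilon|)^4$. The condition $\sum_i\rho_ie_i=0$ fixes the $E_0$-component of $\epsilon$. We integrate over the other components, and the Gaussian density of $\epsilon$ absorbs the powers of $1+|\epsilon|$. This proves the claim, and so
\begin{equation}\label{eq:KR}
\E N\le\frac C{\sqrt m}\int_0^\infty\!\!\int_{(-R,R)^d}\E\big[\Lambda^d\,\Gamma\,(1+\Delta)^{-2}\big]\,dv\,\frac{dR}R.
\end{equation}

\paragraph{Step 3: averaging over the inputs.}
For one sample, any unit vector $\nu\in\R^d$ and any $a,\eps>0$,
\begin{equation}\label{eq:slab2}
\PP(|t|\le a)\le Ca/R,\qquad \PP(|t|\le a,\ |\nu\cdot\xi|\le\eps)\le Ca\eps/R.
\end{equation}
To see this, multiply $\tilde x$ by an independent uniform variable on $[1,2]$. The result has bounded density and bounded support in $\R^{p+1}$. Now integrate first over a coordinate $j$ with $|\theta_j|=R$.

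For $R\le1$ we use only $\Lambda\le\sqrt{dm}$ and $\Gamma\le CmR$. Let $R\ge1$, and number the samples so that $|t_1|\le|t_2|\le\cdots$. Put
\[
\delta=\frac1{16(d+1)(3d+1)},\quad T=|t_{d+1}|,\quad \kappa=1+\|(\xi_1,\dots,\xi_d)^{-1}\|,\quad H=\sum_ie^{-\delta|t_i|},
\]
with $\kappa=1$ if $d=0$. Since $e^{-2|t_i|}\le\alpha_i\le4e^{-2|t_i|}$, we have $M\succeq\kappa^{-2}e^{-4T}\mathrm{Id}$, and hence $|e_i|\le C\kappa e^{2T}e^{-2|t_i|}$. Write $|e_i|=|e_i|^{1-\delta}|e_i|^\delta$. H\"older's inequality and $\sum_i|e_i|^2=d$ give
\[
\Lambda\le C(\kappa e^{2T})^\delta H^{(1+\delta)/2}.
\]
The choice $\zeta=0$ gives $\Gamma\le CH$. The choice with $\zeta\cdot\xi_i=t_i$ for $i\le d$ has $|\zeta|\le C\kappa T$, and gives $\Gamma\le C\kappa e^{-T}H$. Interpolating, $\Gamma\le C(\kappa e^{-T})^{(2d+1)\delta}H$. Therefore
\begin{equation}\label{eq:product}
\Lambda^d\Gamma\le C\,\Xi\,H^{1+d(1+\delta)/2},\qquad \Xi=\kappa^{(3d+1)\delta}e^{-\delta T}.
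\end{equation}

Let $1\le s\le8(d+1)$ and $b=\delta s/(d+1)$. Then
\[
\Xi^s\le C\,|\det(\xi_1,\dots,\xi_d)|^{-1/2}\prod_{i\le d+1}e^{-b|t_i|}.
\]
Bound the right side by its sum over all ordered $(d+1)$-tuples of distinct samples. For a fixed tuple the samples are independent. The absolute determinant is at least $\prod_i|\nu_i\cdot\xi_i|$, where $\nu_i$ is a unit vector orthogonal to $\xi_1,\dots,\xi_{i-1}$ and determined by them. By \eqref{eq:slab2}, both $\E e^{-b|t|}$ and $\E[|\nu\cdot\xi|^{-1/2}e^{-b|t|}]$ are at most $C/R$. Integrating the samples in reverse order gives
\[
\E\,\Xi^s\le C(m/R)^{d+1}.
\]

The variable $H$ is a sum of independent variables in $[0,1]$ with total mean at most $Cm/R$. Also, $\E[F\mid\text{inputs}]$ is a sum of bounded independent variables with total mean $m\cR(\theta)$. So, for every finite $s'\ge1$,
\[
\|H\|_{s'}\le C(1+m/R),\qquad \|(1+\Delta)^{-2}\|_{s'}\le C\Psi(\theta),\qquad \Psi(\theta)=\big(1+\sqrt m\,|\cR(\theta)-c|\big)^{-2}.
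\]
Apply H\"older's inequality to \eqref{eq:product}, with $s=8(d+1)$ when $R\le m$ and $s=(d+1)/(d+\frac12)$ when $R>m$. We obtain
\begin{equation}\label{eq:intensity}
\E\big[\Lambda^d\Gamma(1+\Delta)^{-2}\big]\le C\Psi(\theta)\Phi(R),\qquad
\Phi(R)=\begin{cases}(m/R)^{d/2+5/4},&1\le R\le m,\\ (m/R)^{d+1/2},&R>m.\end{cases}
\end{equation}

\paragraph{Step 4: integration.}
For every integer $0\le e\le d$,
\begin{equation}\label{eq:integral}
\int_1^\infty R^e\,\Phi(R)\,\frac{dR}R\le C\big(m^e+m^{d/2+5/4}\big).
\end{equation}
The range $R\le1$ contributes $O(m^{d/2+1})$ to the double integral in \eqref{eq:KR}. If $d\le p-1$, the bound $\Psi\le1$ gives $\E N\le Cm^{-1/2}(m^d+m^{d/2+5/4})=O(m^{p-1})$.

Let $d=p$. For $\omega\ne0$, let $\cR_\infty(\omega)$ be the risk of $\sgn(\omega\cdot\tilde x)$. By \eqref{eq:slab2},
\begin{equation}\label{eq:hard}
|\cR(\theta)-\cR_\infty(\theta)|\le C/R.
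\end{equation}
Let $\pi$ be the law of $\cR_\infty(\omega)$ for $\omega$ uniform on the face. By the differentiation theorem for measures, almost every $c$ satisfies $\pi([c-\eps,c+\eps])\le C_c\eps$ for all $\eps>0$.

For such $c$, the average of $\Psi$ over $v\in(-R,R)^p$ is at most $C(R^{-1}+m^{-1/2})$. Indeed, the directions with $|\cR_\infty-c|\le2C/R$ have measure $O(1/R)$. On the others, $|\cR-c|\ge|\cR_\infty-c|/2$, and a dyadic decomposition gives $O(m^{-1/2})$. Using \eqref{eq:KR}, \eqref{eq:intensity}, and \eqref{eq:integral} with $e=p$ and $e=p-1$, we conclude that
\[
\E N\le C\big(m^{p-1}+m^{p/2+3/4}\big).
\]
This is $O(m^{p-1})$ for $p\ge4$. \qed

\subsection{Proof of Theorem \ref{th:decay}}

\paragraph{Part (a).}
On a window, with $|\mu-\mu(u)|\le1$, the term $m\lambda|\theta|^2$ is bounded in $C^1$ as a function of $(v,r,\mu)$. It is also convex in $\mu$. So it only changes the constant $C_K$ in Lemma \ref{lem:window}, and the rest of the proof is the same.

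\paragraph{Part (b).}
Let $c$ be a regular value of $\cR$ that differs from the risks of the two constant predictors $\pm1$. By Sard's theorem, almost every $c$ qualifies. Choose $\delta>0$ so that both risks are more than $4\delta$ away from $c$. Put $\tilde\cL=\cL+\lambda|\theta|^2$. For large $m$, the set $S_c^\lambda$ lies in the ball of radius $m^2$.

The radial derivative $\theta\cdot\nabla\cL$ is the sample mean of
\[
\chi_\theta=2(\sigma(t)-y)\,\sigma'(t)\,t,\qquad t=\theta\cdot\tilde x.
\]
By \eqref{eq:slab2}, $\E|\chi_\theta|^k\le C^kk!/|\theta|$ for $|\theta|\ge1$ and $k\ge1$. Also, $\chi_\theta$ is Lipschitz in $\theta$ with constant $C(1+|y|)$. Apply Bernstein's inequality on a net of polynomial size. With probability tending to one, uniformly for $1\le|\theta|\le m^2$,
\begin{equation}\label{eq:bernstein}
|\theta\cdot\nabla\cL-\E\chi_\theta|\le C\sqrt{\frac{\log m}{m|\theta|}}+C\,\frac{\log m}m.
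\end{equation}
In the same way, $|\cL-\cR|=o(1)$ uniformly on this range.

The unit vectors $\omega$ with $|\cR_\infty(\omega)-c|\le3\delta$ form a compact set, and their hyperplanes meet $\Omega$. We have $\int\sigma(t)\sigma'(t)\,t\,dt=1$ and $\int\sigma'(t)\,t\,dt=0$. Since $\eta$ and the density are continuous, $R\,\E\chi_{R\omega}$ converges as $R\to\infty$ to twice the density of $\omega\cdot\tilde x$ at $0$, uniformly on this compact set. Thus $\E\chi_\theta\ge2\gamma/|\theta|$ in these directions once $|\theta|\ge R_0$, for a large constant $R_0$.

Now suppose that $\tilde\cL(\theta)=c$ and $|\theta|\ge R_0$. If $\lambda|\theta|^2\ge\delta$, then
\[
\theta\cdot\nabla\tilde\cL\ge2\delta-C/R_0-o(1)>0.
\]
Otherwise $|\cR(\theta)-c|\le2\delta$, and by \eqref{eq:hard} the direction of $\theta$ lies in the compact set above. Then \eqref{eq:bernstein} and the inequality of arithmetic and geometric means give
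\[
\theta\cdot\nabla\tilde\cL\ge\frac\gamma{|\theta|}+2\lambda|\theta|^2-C\,\frac{\log m}m
\ge\gamma^{2/3}\lambda^{1/3}-C\,\frac{\log m}m>0.
\]
So, outside the ball of radius $R_0$, an outgoing ray can leave $S_c^\lambda$ but cannot enter it. Hence $S_c^\lambda$ deformation retracts radially onto its intersection with that ball. The same holds for $\{\cR\le c\}$.

By Sard's theorem, we may choose $R_0$ so that the sphere is transverse to $\{\cR=c\}$. On the ball, $\tilde\cL\to\cR$ in $C^1$ in probability. The two intersections are therefore isotopic with probability tending to one. \qed

\subsection{Residual connections}\label{app:res}

We prove Remark \ref{rem:res}. The approximation of affine functions in Lemma \ref{lem:level} and the finiteness of the VC dimension hold as before. Only Lemma \ref{lem:rank} needs to be checked, and only for $d\ge2$.

Use the variables $s^l=\sigma(a^l)$, so that $z^l=s^1+\dots+s^l$. Step 1 is unchanged. In Step 2, the form $dg$ gains the term $w\cdot dz^{d-1}$, which does not involve $s^d$. The Jacobian of $a^d$ is a polynomial in the $s^l$ that equals $W^dW^1$ at $s^1=0$, $s^2=\dots=s^{d-1}=\mathbf 1$. By algebraic independence it has generic rank at least $2$, which is all that Step 2 needs.

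In Step 3, formula \eqref{eq:backprop} holds with $1-(s_j^l)^2$ in place of $1-(z_j^l)^2$. Now $\pi^l$ is a polynomial in $s^{l+1},\dots,s^d$ that equals $w$ when all these variables are $1$. Hence no $\pi^l_j$ is the zero polynomial. Let $l$ be the first layer with nonzero variation. With all other variables fixed arbitrarily, the equation of $\mathcal H$ confines $s^l$ to a hyperplane with normal $w$. So $(*)$ gives $\pi_j^l(\dot W^lz^{l-1}+\dot b^l)_j\equiv0$ for every $j$, which is the same contradiction as before. \qed

\end{document}
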